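\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Js}{J^{\mathrm{sq}}}
\newcommand{\one}{\mathbf 1}

\title{Testing on an unknown reciprocal contact network:\\
a square-root rule with a network-independent guarantee for small infection caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a well-mixed SIR epidemic, the cheapest way to keep undetected infections below a cap is to test only when the cap is reached. We study this problem for many groups, each subject to the cap, linked by reciprocal contacts that the policy maker does not know. The model is deterministic and measurements are exact. We analyze a local rule: test a group only when its prevalence, measured by molecular tests, reaches the cap times the square root of its susceptible fraction, measured by serology. For constant contacts and in the limit of a small cap, the rule uses at most $880/\sqrt{s_{\min}}$ times as many tests over the whole epidemic as the best fully informed policy, where $s_{\min}$ is the smallest initial susceptible fraction. This factor does not depend on the number of groups, the network or the reproduction number. Without the square root, no such bound holds. If contacts can vary adversarially and prior immunity is unknown, every deterministic policy based on molecular tests alone can be worse than the rule by an arbitrarily large factor over a finite horizon.
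\end{abstract}

\section{Introduction}

Testing and isolation can contain an epidemic, but tests are scarce. A health authority has to decide when to use them and how to divide them among regions, age classes or workplaces. The second decision appears to require the rates of contact among these groups, which are rarely known. Even with known rates the problem is not convex: testing one group lowers today's infections in its neighbors, and also delays the immunity that would make tomorrow's tests unnecessary.

Acemoglu et al.\ \cite{A} settled the question of timing for a single well-mixed population. To keep undetected infections below a cap with the fewest tests, one should wait until the cap is reached and then hold infections there until herd immunity. They also proposed pairing molecular tests with serology, since molecular data do not determine the epidemic state when transmission varies in time. In one population, however, a policy maker can hold prevalence at the cap by observing prevalence alone. Their work therefore raises two questions. Does a simple threshold policy remain efficient when one must also choose \emph{whom} to test? And can serology then save tests?

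In this paper, we answer both questions for a deterministic multi-group SIR model with reciprocal contacts, exact measurements and a cap $\eps$ in every group. We study the \emph{square-root rule}, which tests group $j$ only as needed to keep its prevalence $i_j$ below $\eps\sqrt{s_j}$, where $s_j$ is its susceptible fraction. Our main result is that, for constant contacts and as $\eps\to0$, the cost of this rule over the whole epidemic is within a factor $880/\sqrt{\min_j s_j(0)}$ of the optimum. In a fully susceptible population this is an absolute constant. The competing planner knows the network and may steer the epidemic toward any state of herd immunity, whereas under the rule each group uses two of its own measurements. The direct analogue of the policy in \cite{A}, which holds each group below $\eps$, has no such guarantee.

Our second contribution concerns serology. If prior immunity is unknown and contacts may vary in time, then for every deterministic policy that observes only prevalence we construct a finite-horizon instance on which it uses many times more tests than the square-root rule. The ratio is unbounded as the number of groups and the differences in immunity grow. As an extension, we show that for non-increasing contacts the rule is optimal up to an additive term over horizons too short to deplete susceptibles. On such horizons, one imprecise serological survey suffices up to a factor set by its accuracy.

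Our work is related to the literature on optimal control of SIR models under a cap. For one population, \cite{MSW} derives the optimal lockdown and \cite{She} bounds the extra cost of the policy in \cite{A} under estimation errors. For networks, surveyed in \cite{NPP}, one line of work chooses a fixed intervention that stabilizes a known linearized system \cite{WRS,PZ,MLO}, and \cite{HGP} combines inference and optimization in closed loop. Curing policies with guarantees on the extinction time of stochastic SIS epidemics are given in \cite{BCGS,DOT}. The decentralized controllers of \cite{WYAS} eliminate an SIS epidemic without knowledge of the network. We are not aware of an earlier network-independent bound relative to the dynamic optimum of a capped SIR problem.

The closest idea is due to Wallinga, van Boven and Lipsitch \cite{WBL}. They used reciprocity to rank small interventions by observable quantities, without the contact matrix. Applied to testing, their argument ranks groups by $i_j^2/s_j$, so the index behind our rule is in substance theirs. Our contribution is the global guarantee for a threshold on this index. Our basic lower bound uses the symmetrization behind the Donsker--Varadhan formula \cite{DV}, and the comparison of two processes run at different speeds is borrowed from online scheduling \cite{KP}.

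\section{Results}

\subsection{Adaptive testing on a network}

The population consists of $n$ groups with shares $p_j>0$ summing to one. In group $j$, let $s_j$ be the fraction of susceptible individuals and $i_j$ the fraction of infected individuals who are undetected, which we call the prevalence. Members of the group receive molecular tests of sensitivity $\eta$ at rate $\theta_j(t)$, and detected cases are isolated. With recovery rate $\gamma$ and contact matrix $B=(b_{jk})\ge0$,
\begin{equation}\label{model}
\frac{ds_j}{dt}=-s_j(Bi)_j,\qquad
\frac{di_j}{dt}=s_j(Bi)_j-\gamma i_j-\eta\theta_ji_j .
\end{equation}
We assume throughout that contacts are \emph{reciprocal}, that is, $p_jb_{jk}=p_kb_{kj}$. This holds when contacts are mutual and the chance of transmission per contact is the same in both directions. Rescaling time and $\theta$, we set $\gamma=\eta=1$. For a cap $\eps\in(0,1]$, the problem is
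\begin{equation}\label{problem}
\min_{\theta(\cdot)\ge0}\ J_T=\int_0^T\sum_jp_j\theta_j(t)\,dt
\quad\text{such that}\quad i_j(t)\le\eps\ \text{ for all $j$ and $t\le T$}.
\end{equation}
Policies are locally integrable, and are called \emph{feasible} if they satisfy the constraint. We write $J_T^*$ for the infimum and omit $T$ when $T=\infty$. For $n=1$ and $T=\infty$ this is problem (2) of \cite{A}.

We always assume $0<s_j(0)\le1$ and $0<i_j(0)\le\eps\sqrt{s_j(0)}$. The proofs do not need $s_j(0)+i_j(0)\le1$, so a fully susceptible population can be represented by $s_j(0)=1$.

\begin{definition}
The \emph{square-root rule} sets $\theta_j=0$ while $i_j<\eps\sqrt{s_j}$. When $i_j=\eps\sqrt{s_j}$, it uses the smallest $\theta_j\ge0$ that prevents $i_j/\sqrt{s_j}$ from increasing. Its cost is denoted by $\Js_T$.
\end{definition}

The rule is feasible, and Section \ref{sec:hold} shows that it is well posed. We treat $i_j$ and $s_j$ as observed exactly, and we do not charge for the baseline testing that reveals them. The reconstruction from serology in \cite[Lemma 2]{A} works at any positive baseline rate and applies to each group without reference to $B$.

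\begin{theorem}\label{main}
Fix a constant reciprocal matrix $B$ and a vector $s(0)$ such that $\operatorname{diag}(s(0))B$ has spectral radius larger than one. Let the initial prevalence depend on $\eps$, with $\eps\log i_j(0)\to0$ for every $j$. Then
\[
\limsup_{\eps\to0}\frac{\Js}{J^*}\le\frac{880}{\sqrt{\min_js_j(0)}} .
\]
\end{theorem}

The spectral condition says that the population does not start with herd immunity. The condition on $i(0)$ excludes only seeds that are exponentially small in $1/\eps$.

The immunity correction cannot be dropped. Call \emph{flat rule} the same policy with threshold $\eps$ in place of $\eps\sqrt{s_j}$.

\begin{proposition}\label{flat}
For every sufficiently large $\rho$ there is a constant reciprocal network with two groups and largest contact rate $\rho$ such that, for $s(0)=(1,1)$ and $i(0)=(\eps,\eps)$,
\[
\liminf_{\eps\to0}\frac{J^{\mathrm{flat}}}{\Js}\ge\frac{\log\rho}{32}.
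\]
\end{proposition}

In the example, a small and highly exposed group soon becomes almost immune. The flat rule leaves it at the cap, where it keeps infecting a large group that is expensive to test.

\subsection{The value of serology}

If $s(0)$ is known, then $s(t)$ can be computed from the history of $i$ and $\theta$. Serology matters when prior immunity is unknown. To measure its value, we let $B(t)$ be a bounded measurable function of time, reciprocal for every $t$. An \emph{instance} is a pair $(s(0),B(\cdot))$.

\begin{definition}
A \emph{molecular-only policy} is a deterministic map from the past of $i(\cdot)$, in all groups, to the current rates $\theta(t)$, which gives a unique and feasible solution of \eqref{model} on every instance. It may depend on $p$, $\eps$ and $T$.
\end{definition}

\begin{theorem}\label{sero}
Let $N\ge2$ be an integer and $\delta=1/(2N^2)$. Take $N^3$ groups of equal size with $i_j(0)=\eps\sqrt\delta$. There is $T_N$ such that the following holds for $T_N\le T<\infty$ and $\eps\le\delta/(8T)$. For every molecular-only policy there is an instance, with $s_j(0)\in\{\delta,1\}$ and row sums of $B(t)$ at most $20N^2$, on which the cost of the policy is at least $(N/17)\,\Js_T$.
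\end{theorem}

As in the non-observability example of \cite[Lemma 1]{A}, the contact rates are tailored to the trajectory that the policy produces. Here the missing information changes the cost of control. The policy cannot tell a collection of isolated groups from a network sustained by a few highly immune hubs.

\subsection{Extensions}

We next give non-asymptotic bounds that allow time-varying contacts and imprecise serology. Let $R$ be an upper bound on the row sums of $B(t)$, and let $\Lambda=\sum_jp_j\log(\eps/i_j(0))$.

\begin{theorem}\label{finite}
Let $T<\infty$, and let $B(t)$ be reciprocal and entrywise non-increasing in $t$.
\begin{enumerate}
\item Suppose that a feasible policy leaves at least as many susceptibles as the square-root rule, in every group and at every time. Then its cost is at least $\Js_T-\Lambda-R-\frac12$.
\item We have $\Js_T\le J_T^*+\Lambda+R+\frac12+\frac12\eps R^2T^2$.
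\item Suppose that one survey gives estimates with $s_j(0)/\lambda\le\hat s_j\le s_j(0)$, and that $i_j(0)\le\eps\sqrt{\hat s_j}$. The rule with fixed thresholds $\eps\sqrt{\hat s_j}$ costs at most $\lambda\left(J^*_T+\Lambda+\frac12+\frac12\eps R^2T^2\right)$.
\end{enumerate}
\end{theorem}

By the first statement, a planner can save more than a fixed number of tests per person only by letting some group accumulate infections sooner. By the second, for fixed $R$ and $\Lambda$, the excess testing rate $(\Js_T-J_T^*)/T$ vanishes when $1\ll T\ll1/\eps$.

\section{Discussion}

Molecular and serology tests together supply enough information to allocate testing on a reciprocal network without estimating it. Theorem \ref{finite} shows that the only substantial advantage of an informed planner is the ability to choose where and when immunity builds up. Theorem \ref{main} shows that, for small caps and constant contacts, the value of this advantage is bounded independently of the network.

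We close with three remarks. First, the constant $880$ is large and we do not expect it to be sharp. The result is that the factor cannot grow with the size or structure of the network. The limit is taken for each fixed network, and we do not claim that convergence is uniform.

Second, Theorem \ref{sero} concerns deterministic policies and contacts that vary in time. It does not exclude learning a constant network by perturbing the testing rates.

Third, the model omits latency, reporting delays, waning immunity, limits on the testing rate and demographic noise. Theorem \ref{main} also requires a cap in each group. Whether a comparable guarantee holds under one cap on total prevalence remains open.

\section{Materials and Methods}

Products, quotients, functions and inequalities of vectors are taken componentwise. We write $\av f=\sum_jp_jf_j$, so that reciprocity reads $\av{f\,Bg}=\av{g\,Bf}$. We set $\sigma=\sqrt s$, $a=\sqrt{s(0)}$ and $\alpha=\min_ja_j$. The lemmas below are proved in the Supplementary Materials.

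\subsection{The holding cost}\label{sec:hold}

Define
\[
Q_s(u)=\av{u\,Bu}-\av{u^2/s},\qquad C(s)=\max_{0\le u\le\sigma}Q_s(u),
\]
and call $u$ a \emph{maximizer at $s$} if it attains the maximum. When $B$ depends on time, so do $Q$ and $C$. Since $Q_s(\sigma y)=\av{\sigma y\,B(\sigma y)}-\av{y^2}$, the function $C$ is non-negative, continuous and non-decreasing in $s$.

\begin{lemma}\label{static}
For $g>0$, the set $\{y\in[0,1]^n:(1+g)y\le\sigma B(\sigma y)\}$ has a greatest element $Y_g(s)$. The limit $Y(s)=\lim_{g\downarrow0}Y_g(s)$ is non-decreasing in $s$ and $B$, and $\sigma Y(s)$ is a maximizer at $s$. Every maximizer satisfies $u=\min(\sigma,sBu)$.
\end{lemma}

\begin{lemma}[Any feasible policy]\label{lower}
If $w:[0,T]\to[0,1]^n$ is non-increasing, every feasible policy satisfies, along its own trajectory,
\[
J_T\ge\int_0^TQ_{s(t)}(\sigma(t)w(t))\,dt-\Lambda .
\]
In particular, if $B(t)$ is non-increasing, then $J_T\ge\int_0^TC(s(t))\,dt-\Lambda$.
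\end{lemma}

Under the square-root rule, put $y=i/(\eps\sigma)$. Since $\theta_j=0$ unless $y_j=1$,
\begin{equation}\label{yeq}
y'=\sigma B(\sigma y)-y+\tfrac12(Bi)y-\theta,\qquad \sigma'=-\tfrac12\sigma Bi .
\end{equation}
This is an equation with Lipschitz drift in which each $y_j$ is reflected at $1$. The one-dimensional reflection map is Lipschitz in the supremum norm, so Picard iteration gives a unique solution, with bounded $\theta$. The same argument applies to fixed thresholds.

\begin{lemma}[The square-root rule]\label{upper}
For any reciprocal $B(t)$ with row sums at most $R$,
\[
\Js_T\le\int_0^TQ_{s(t)}(i(t)/\eps)\,dt+R+\tfrac12\le\int_0^TC(s(t))\,dt+R+\tfrac12 .
\]
\end{lemma}

\subsection{Comparing paths to herd immunity}

Lemmas \ref{lower} and \ref{upper} integrate the same function $C$ along different paths. The difficulty in Theorem \ref{main} is to compare these paths. We do so on the slow time scale $1/\eps$, with $B$ constant.

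\begin{definition}
A \emph{holding path} for $B$ consists of a Lipschitz function $x:[0,\infty)\to\mathbb R^n$ with $x(0)=0$, the state $s=a^2e^{-Bx}$, and a measurable choice of maximizers $u(\tau)$ at $s(\tau)$ with $x'\ge u$ almost everywhere. Its cost is $D=\int_0^\infty C(s)\,d\tau$. The path is \emph{exact} if $x'=u$ and $u$ is non-increasing.
\end{definition}

\begin{definition}
A \emph{competitor path with budget $D^\circ$} is a Lipschitz function $x^\circ$ with $x^\circ(0)=0$ and $0\le(x^\circ)'\le a$ such that, with $s^\circ=a^2e^{-Bx^\circ}$, the function $m^\circ=a^2-s^\circ-x^\circ$ is non-decreasing and
\[
\int_0^\infty C(s^\circ)\,d\tau\le D^\circ,\qquad \av{m^\circ(\infty)/a}\le D^\circ .
\]
\end{definition}

Here $x^\circ$ counts the infections that end undetected, and $m^\circ$ counts those that are detected.

\begin{lemma}[Small-cap limits]\label{limit}
Under the hypotheses of Theorem \ref{main}:
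\begin{enumerate}
\item there is a holding path with $\limsup_{\eps\to0}\eps\Js\le D$;
\item the number $D^\circ=\alpha^{-1}\liminf_{\eps\to0}\eps J^*$ is positive and finite, and there is a competitor path with this budget.
\end{enumerate}
Moreover, every constant reciprocal matrix has an exact holding path.
\end{lemma}

For a set $P$ of groups, let $B^P$ be $B$ with the rows and columns in $P$ set to zero. In the next two lemmas, $\bar D$ is the cost of an exact holding path for $B^P$.

\begin{lemma}[Deleting groups]\label{delete}
For every $P$, the cost of every holding path for $B$ satisfies $D\le20\bar D+8\av{a\one_P}$.
\end{lemma}

\begin{lemma}[Limits of steering]\label{steer}
Given a competitor path with budget $D^\circ$, let $P=\{j:m_j^\circ(\infty)>a_j^2/10\}$. Then $\bar D\le40D^\circ$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Take the paths of Lemma \ref{limit} and the set $P$ of Lemma \ref{steer}. Then $\av{a\one_P}\le10\av{m^\circ(\infty)/a}\le10D^\circ$. Hence
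\[
\limsup_{\eps\to0}\eps\Js\le D\le(20\cdot40+8\cdot10)D^\circ=\frac{880}{\alpha}\liminf_{\eps\to0}\eps J^*. \qedhere
\]
\end{proof}

\appendix
\renewcommand{\thesection}{S}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Materials}

Adding the two equations in \eqref{model} gives, for every policy,
\begin{equation}\label{mass}
\int_0^t(1+\theta)\,i\,dt'=s(0)+i(0)-s(t)-i(t)\le2 .
\end{equation}

\subsection{The holding cost}

\begin{proof}[Proof of Lemma \ref{static}]
Write $Ay=\sigma B(\sigma y)$. This operator has non-negative entries and satisfies $\av{f\,Ay}=\av{y\,Af}$. The set in the statement is compact, contains $0$ and is closed under componentwise maxima, so it has a greatest element. It grows when $g$ decreases or $A$ increases. This gives the existence and monotonicity of $Y$.

For $g\ge0$, let $y$ maximize $q_g(y)=\av{y\,Ay}-(1+g)\av{y^2}$ on $[0,1]^n$. The first-order conditions read $(1+g)y=\min(1+g,Ay)$. For $g=0$ this is the last assertion, with $u=\sigma y$. For $g>0$ it shows that $y$ belongs to the set. Thus $y\le Y_g$ and
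\[
q_g(Y_g)-q_g(y)=\av{(Y_g-y)\,(A-1-g)(Y_g+y)}\ge0 .
\]
So $Y_g$ maximizes $q_g$, and its limit $Y$ maximizes $q_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Let $\ell=\log(i/\eps)\le0$ and $u=\sigma w$. By \eqref{model}, $\theta=s(Bi)/i-1-\ell'$. Reciprocity gives
\[
\av{u^2(Bi)/i}=\frac12\sum_{j,k}p_jb_{jk}\Big(u_j^2\frac{i_k}{i_j}+u_k^2\frac{i_j}{i_k}\Big)\ge\av{u\,Bu}.
\]
Hence $\av\theta\ge\av{w^2\theta}\ge Q_s(u)-\av{w^2\ell'}$. For $r\in(0,1)$, the set $\{t:w_j(t)^2>r\}$ is an initial interval, of length $t_r$ say. Therefore
\[
-\int_0^Tw_j^2\ell_j'\,dt=\int_0^1\big(\ell_j(0)-\ell_j(t_r)\big)\,dr\ge\ell_j(0).
\]
Since $\av{\ell(0)}=-\Lambda$, the first claim follows. For the second, take $w(t)=Y(s(t))$, which is non-increasing by Lemma \ref{static}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{upper}]
Multiplying \eqref{yeq} by $y$ and using $\theta y=\theta$,
\[
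\av\theta=Q_s(\sigma y)+\tfrac12\av{y^2Bi}-\tfrac12\tfrac{d}{dt}\av{y^2}.
\]
We have $0\le y\le1$ and $\av{Bi}=\av{i\,B\one}\le R\av i$. Now integrate and use \eqref{mass}.
\end{proof}

\subsection{Proof of Lemma \ref{limit}}

Since $B$ is constant, $s(t)=a^2\exp(-B\int_0^ti)$, and \eqref{mass} gives $\sigma\ge\alpha e^{-R}$.

\medskip\noindent\emph{The square-root rule.}
Choose $\eps\to0$ along a sequence attaining $\limsup\eps\Js$. The functions $\tau\mapsto\int_0^{\tau/\eps}i\,dt$ have derivative $\sigma y\in[0,1]^n$. Along a subsequence they converge locally uniformly to a Lipschitz function $x$. Put $s=a^2e^{-Bx}$, and use a subscript $\eps$ for quantities before the limit.

Fix $\tau_1>0$ and $g>0$, and let $Y_g=Y_g(s(\tau_1))$. For $t\le\tau_1/\eps$ we have $\sigma_\eps(t)\ge(1-o(1))\sigma(\tau_1)$. So for small $\eps$, the operator $A_tf=\sigma_\eps(t)B(\sigma_\eps(t)f)$ satisfies $A_tY_g\ge(1+g/2)Y_g$ on this interval. Let $c=\min_jy_{\eps,j}(0)$ and $\zeta(t)=\min(1,ce^{gt/2})Y_g$. Then $\zeta(0)\le y_\eps(0)$ and $\zeta'\le A_t\zeta-\zeta$. Wherever $y_{\eps,j}<\zeta_j$ we have $\theta_j=0$, and \eqref{yeq} gives
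\[
(\zeta-y_\eps)_j'\le\big(A_t(\zeta-y_\eps)_+\big)_j .
\]
By Gr\"onwall's inequality, $y_\eps\ge\zeta$. Thus $y_\eps\ge Y_g$ from time $(2/g)\log(1/c)=o(1/\eps)$ until time $\tau_1/\eps$. In the limit, $x'\ge\sigma(\tau_1)Y_g$ almost everywhere on $(0,\tau_1)$. If $x$ is differentiable at $\tau_1$, letting $g\downarrow0$ gives $x'(\tau_1)\ge\sigma(\tau_1)Y(s(\tau_1))$. So $x$, with $u=\sigma Y(s)$, is a holding path.

To bound the cost, fix $L>0$. For $t\ge L/\eps$, homogeneity of $Q$ and monotonicity of $C$ give
\[
Q_{s_\eps}(\sigma_\eps y_\eps)\le C(s_\eps(t))\max_jy_{\eps,j}^2\le C(s_\eps(L/\eps))\sum_jy_{\eps,j}.
\]
By \eqref{mass}, $\eps\int_0^\infty y_{\eps,j}\,dt\le2e^R/\alpha$. Lemma \ref{upper} now yields
\[
\limsup\eps\Js\le\int_0^LC(s)\,d\tau+\frac{2ne^R}{\alpha}\,C(s(L)).
\]
In particular, the left side is finite. If $D<\infty$, the non-increasing function $C(s(L))$ tends to zero, and the first statement follows. If $D=\infty$ there is nothing to prove.

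\medskip\noindent\emph{The competitor.}
We have $D^\circ<\infty$ because $J^*\le\Js$. The spectral hypothesis gives $C(s(0))>0$, on taking for $y$ a Perron vector of $f\mapsto aB(af)$. Every feasible policy has $s(t)\ge s(0)e^{-\eps Rt}$, and $\eps\Lambda\to0$. Lemma \ref{lower} and the continuity of $C$ therefore give $D^\circ>0$.

Choose $\eps\to0$ and feasible policies with $\eps J\to\alpha D^\circ$. The functions $\tau\mapsto\int_0^{\alpha\tau/\eps}i\,dt$ have derivative between $0$ and $\alpha\le a$. Let $x^\circ$ be a locally uniform subsequential limit. By \eqref{mass}, $\int_0^{\alpha\tau/\eps}\theta i\,dt\to m^\circ(\tau)$. So $m^\circ$ is non-decreasing, and $i\le\eps$ gives $\av{m^\circ(\tau)}\le\alpha D^\circ$. This is the second budget inequality. For the first, apply Lemma \ref{lower} with $T=\alpha L/\eps$, multiply by $\eps/\alpha$, and let $\eps\to0$ and then $L\to\infty$.

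\medskip\noindent\emph{Exact paths.}
For a step $d>0$, define a piecewise linear $x^d$ with $x^d(0)=0$. On $[kd,(k+1)d)$, its slope $u^d$ is $\sigma Y(s)$ evaluated at $s=a^2e^{-Bx^d(kd)}$. By Lemma \ref{static}, $u^d$ is non-increasing, with values in $[0,1]^n$. By Helly's theorem, $u^d$ converges pointwise along a sequence $d\to0$ to a non-increasing $u$. Then $x^d\to x=\int u$ locally uniformly. By continuity of $Q$ and $C$, each $u(\tau)$ is a maximizer at $a^2e^{-Bx(\tau)}$. \qed

\subsection{Identities for holding paths}

Consider a holding path and put $h=Bu$. The function $C(s(\tau))$ is Lipschitz. Fix a time $\tau$ at which it and $x$ are differentiable and $x'\ge u$, and let $y=u(\tau)/\sigma(\tau)$. We have $C(s(\tau'))\ge Q_{s(\tau')}(\sigma(\tau')y)$ for all $\tau'$, with equality at $\tau$. The derivatives therefore agree at $\tau$, which gives
\[
-\frac{d}{d\tau}C(s)=\av{uh\,Bx'}\ge\av{uh^2}.
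\]
Multiply by $\tau$ and integrate by parts. Using also $uh\le\sigma Bx'=-2\sigma'$, we obtain
\begin{equation}\label{moment}
\int_0^L\tau\av{uh^2}\,d\tau\le\int_0^LC(s)\,d\tau,\qquad\int_0^\infty uh\,d\tau\le2a .
\end{equation}

Now consider an exact holding path $z$ for $B^P$, and mark its associated quantities with a bar. Thus $\bar u=z'$, $\bar h=B^P\bar u$, and $\bar C(t)$ is the holding cost for $B^P$ at $\bar s(t)$. By Lemma \ref{static}, $\bar u$ and $z$ vanish on $P$, and $\bar y=\bar u/\bar\sigma=\min(1,\bar\sigma\bar h)$. Define
\[
\bar\theta=(\bar\sigma\bar h-1)_+,\qquad\Theta(t)=\int_0^t\bar\theta,\qquad\xi(t)=\int_0^t\bar y,\qquad\bar m=a^2-\bar s-z .
\]
The function $\bar\theta$ is non-increasing, $\bar\sigma\bar h=\bar y+\bar\theta$, and $\bar y_j=1$ where $\bar\theta_j>0$. It follows that $\bar C=\av{\bar y(\bar\sigma\bar h-\bar y)}=\av{\bar\theta}$ and
\begin{equation}\label{ident}
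\bar D=\av{\Theta(\infty)},\qquad2(a-\bar\sigma)=\xi+\Theta,\qquad\bar m(t)=\int_0^t\bar\sigma\bar\theta .
\end{equation}

We also need
\begin{equation}\label{cheb}
\int_0^\infty\bar\sigma_j^3\,\bar\theta_j\,dt\ge\frac{a_j^3}{4}\,\Theta_j(\infty).
\end{equation}
On the initial interval where $\bar\theta_j>0$ we have $-\bar\sigma_j'=(1+\bar\theta_j)/2$. The substitution $r=\bar\sigma_j(t)$ turns the measure $\bar\theta_j\,dt$ into $\psi(r)\,dr$ on $[0,a_j]$. Here $\psi=2\bar\theta_j/(1+\bar\theta_j)$ at the values of $r$ reached in that interval, and $\psi=0$ below them. Both $\psi$ and $r^3$ are non-decreasing in $r$, so Chebyshev's integral inequality gives \eqref{cheb}.

\subsection{Proof of Lemma \ref{delete}}

We compare the holding path at time $\tau$ with the exact path at time $\tau/4$. Let $r=\bar\sigma(\tau/4)/a$ outside $P$ and $r=0$ on $P$. Then $0\le r\le1$, $ru\le\bar\sigma(\tau/4)$ and $r^2/\bar s(\tau/4)\le1/a^2\le1/s(\tau)$. Use $ru$ as a candidate in the maximum defining $\bar C(\tau/4)$. Since $r_jr_k\ge1-(1-r_j)-(1-r_k)$,
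\[
\bar C(\tau/4)\ge\av{ru\,B(ru)}-\av{u^2/s}\ge C(s(\tau))-2\av{(1-r)uh}.
\]
By \eqref{ident}, $2(1-r)\le2\cdot\one_P+\big(\Theta(\infty)+\xi(\tau/4)\big)/a$. Let $D_L=\int_0^LC(s)\,d\tau$. Integrating and using the second bound in \eqref{moment},
\begin{equation}\label{DL}
D_L\le4\bar D+4\av{a\one_P}+2\bar D+I,\qquad I=\int_0^L\av{uh\,\xi(\tau/4)/a}\,d\tau .
\end{equation}

By Lemma \ref{static}, $u\le a^2h$, and hence $uh\le a^{2/3}(uh^2)^{2/3}$. H\"older's inequality and \eqref{moment} give
\[
I\le\Big(\int_0^L\tau\av{uh^2}d\tau\Big)^{2/3}\Big(\int_0^\infty\frac{\av{\xi(\tau/4)^3/a}}{\tau^2}\,d\tau\Big)^{1/3}
\le D_L^{2/3}\Big(\frac14\int_0^\infty\frac{\av{\xi(t)^3/a}}{t^2}\,dt\Big)^{1/3}.
\]
Hardy's inequality \cite[Theorem 330]{HLP} states that $\int_0^\infty t^{-2}(\int_0^tf)^3\,dt\le27\int_0^\infty tf^3\,dt$ for $f\ge0$. We apply it to $f=\bar y_j$. Since $\bar y^3/a\le\bar y(\bar\sigma\bar h)^2/\bar\sigma=\bar u\bar h^2$, the first bound in \eqref{moment}, applied to the exact path, shows that the last integral is at most $27\bar D$. By the inequality of arithmetic and geometric means,
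\[
I\le3\Big(\frac{D_L}4\cdot\frac{D_L}4\cdot4\bar D\Big)^{1/3}\le\frac{D_L}2+4\bar D .
\]
Substituting in \eqref{DL} gives $D_L\le20\bar D+8\av{a\one_P}$ for every $L$. \qed

\subsection{Proof of Lemma \ref{steer}}

We construct a candidate $v(\tau)$ for the maximum defining $C(s^\circ(\tau))$. The competitor may be far ahead of the exact path in some groups and far behind in others. We therefore let each group select its own time of comparison.

Put $\mu=10/9$ and $X=\mu x^\circ$. For $\tau>0$, define
\begin{equation}\label{vdef}
v_j(\tau)=\sup_{t>0}\frac{\big(z_j(t)-X_j(\tau)\big)_+}{t+\tau}.
\end{equation}
We have $0\le z(t)\le\min(at,a^2)$. So $v$ is non-increasing and locally Lipschitz, with $v(0+)=\bar u(0+)\le a$ and $v(\infty)=0$. Also $v=0$ on $P$. When $v_j(\tau)>0$ the supremum is attained at some $t_j=t_j(\tau)\in(0,\infty)$, and we put $\kappa_j=1/(t_j+\tau)$. Below we consider only pairs $(j,\tau)$ with $v_j(\tau)>0$, since the others contribute zero to every sum and integral.

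\medskip\noindent\emph{Step 1: properties of $v$.}
Optimality of $t_j$ gives
\begin{equation}\label{tangent}
\bar u_j(t_j+)\le v_j\le\bar u_j(t_j-)\le\bar\sigma_j(t_j).
\end{equation}
With $t=t_j(\tau)$ held fixed, the quotient in \eqref{vdef} touches $v_j$ from below at $\tau$. So, almost everywhere,
\begin{equation}\label{envelope}
-v_j'=\kappa_j(X_j'+v_j)\le(1+\mu)a_j\kappa_j .
\end{equation}
This also shows that $\kappa_j$ and $t_j$ are measurable. Since $j\notin P$, we have $m_j^\circ\le a_j^2/10$. Together with $X_j<z_j(t_j)$, $\bar m\ge0$ and \eqref{tangent}, this gives
\begin{equation}\label{admissible}
\mu s_j^\circ\ge a_j^2-X_j\ge a_j^2-z_j(t_j)\ge\bar s_j(t_j)\ge v_j^2 .
\end{equation}
Thus $v/\sqrt\mu\le\sqrt{s^\circ}$, and $C(s^\circ)\ge Q_{s^\circ}(v)/\mu$.

\medskip\noindent\emph{Step 2: a lower bound on the holding cost.}
By \eqref{vdef}, $v_k\ge\kappa_j(z_k(t_j)-X_k)$ for every group $k$. Therefore $(Bv)_j\ge\kappa_j\Delta$, where $\Delta=(Bz(t_j)-BX)_j$. Let $\tilde s=a_j^2e^{-(BX)_j}=a_j^2(s_j^\circ/a_j^2)^\mu$. Then $\tilde s\le s_j^\circ$, and Bernoulli's inequality gives $\tilde s\ge a_j^2-X_j-\mu m_j^\circ$. Since $z=0$ on $P$ and $j\notin P$, we have $\bar s_j(t_j)=\tilde se^{-\Delta}$. Hence
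\[
\tilde s\Delta\ge\tilde s-\bar s_j(t_j)\ge z_j(t_j)-X_j+\bar m_j(t_j)-\mu m_j^\circ .
\]
As $(Bv)_j\ge0$, it follows that
\[
s_j^\circ(Bv)_j-v_j\ge\tilde s\,(Bv)_j-v_j\ge\kappa_j\big(\bar m_j(t_j)-\mu m_j^\circ\big).
\]
Put $\omega_j=v_j/(a_j^2-X_j)$. By \eqref{admissible}, the weight $v_j/(\mu s_j^\circ)$ lies between $v_j/(\mu a_j^2)$ and $\omega_j$. Multiplying the last inequality by this weight and averaging over $j$,
\begin{equation}\label{key}
C(s^\circ(\tau))\ge\sum_jp_j\left(\frac{v_j\kappa_j\,\bar m_j(t_j)}{\mu a_j^2}-\mu\,\kappa_j\omega_j\,m_j^\circ(\infty)\right).
\end{equation}

\medskip\noindent\emph{Step 3: the negative term.}
Since $z_j\le a_j^2$, we have $\omega_j\le\kappa_j$. By \eqref{envelope},
\[
\omega_j'=\frac{-\kappa_jv_j-(\kappa_j-\omega_j)X_j'}{a_j^2-X_j}\le-\kappa_j\omega_j .
\]
So $\int\kappa_j\omega_j\,d\tau\le\omega_j(0+)\le1/a_j$. The negative terms in \eqref{key} therefore integrate to at most $\mu\av{m^\circ(\infty)/a}\le\mu D^\circ$ in absolute value.

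\medskip\noindent\emph{Step 4: the positive term.}
This term is non-negative. Suppose that $\Theta_j(\infty)>0$. Then $\bar\theta_j>0$ near zero, so $v_j(0+)=a_j$. If $t>t_j$ and $\bar\theta_j(t)>0$, then $\bar\sigma_j(t)=\bar u_j(t)\le v_j$ by \eqref{tangent}. By \eqref{ident}, this implies $\bar m_j(t_j)\ge F(v_j)$, where
\[
F(r)=\int_0^\infty\bar\sigma_j\bar\theta_j\,\one_{\{\bar\sigma_j>r\}}\,dt .
\]
Using \eqref{envelope} to change variables, and then \eqref{cheb},
\[
\int v_j\kappa_j\,\bar m_j(t_j)\,d\tau\ge\frac{1}{(1+\mu)a_j}\int_0^{a_j}rF(r)\,dr
=\frac{\int_0^\infty\bar\sigma_j^3\bar\theta_j\,dt}{2(1+\mu)a_j}\ge\frac{a_j^2\,\Theta_j(\infty)}{8(1+\mu)} .
\]

\medskip
Integrating \eqref{key} now gives $D^\circ\ge\bar D/(8\mu(1+\mu))-\mu D^\circ$. Therefore $\bar D\le8\mu(1+\mu)^2D^\circ\le40D^\circ$. \qed

\subsection{Proof of Proposition \ref{flat}}

Let $b_{11}=b_{22}=0$, $b_{12}=\rho$, $b_{21}=2$ and $p=(2,\rho)/(\rho+2)$. The flat rule holds both groups at $\eps$ as long as $\rho s_1\ge1$ and $2s_2\ge1$. During that time, $s_1=e^{-\rho\eps t}$ and $s_2=e^{-2\eps t}$. For large $\rho$ this phase lasts until $\eps t=(\log\rho)/\rho$, with $\theta_2=2s_2-1\ge1/2$ throughout and $p_2\ge1/2$. So $\eps J^{\mathrm{flat}}\ge(\log\rho)/(4\rho)$.

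Under the square-root rule, $u=i/\eps\le\sigma$ satisfies $Q_s(u)\le2p_1u_1(Bu)_1\le-4p_1\sigma_1'/\eps$. By Lemma \ref{upper}, $\limsup\eps\Js\le4p_1\le8/\rho$. \qed

\subsection{Proof of Theorem \ref{sero}}

Run the policy on the instance $s(0)=\one$, $B=4\,\mathrm{Id}$, and call the resulting trajectory $(s,i,\theta)$. Then $1-s_j\le4\eps T\le\delta/2$, so $s_j\ge3/4$. Lemma \ref{lower} with $w=\one$ shows that the cost is at least $2T-\Lambda$, where $\Lambda=\log(\sqrt2N)$. We construct a second instance with the same prevalence.

\medskip\noindent\emph{Choice of the hubs.}
Let $Z$ be a set of groups. At each time, rank all groups by decreasing $i_j(t)$, breaking ties by index. Attach each $j\notin Z$ to the nearest member of $Z$ ranked at most $N^2$ places above it, if there is one. Let $f(t)$ be the fraction of groups that are in $Z$ or unattached. If $Z$ contains each group independently with probability $1/N$, then
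\[
\mathbb Ef(t)\le\frac1N+\frac{N^2}{N^3}+\Big(1-\frac1N\Big)^{N^2}\le\frac3N .
\]
We can therefore fix $Z$ with $\int_0^Tf\,dt\le3T/N$.

\medskip\noindent\emph{The second instance.}
Put $\tilde s_j=s_j$ for $j\notin Z$, and $\tilde s_k=s_k-1+\delta\in[\delta/2,\delta]$ for $k\in Z$. Define a symmetric matrix $\tilde B(t)$ whose only non-zero entries are
\[
\begin{aligned}
\tilde b_{jk}=\tilde b_{kj}&=4i_j/i_k&&\text{if $j$ is attached to $k$},\\
\tilde b_{jj}&=4&&\text{if $j\notin Z$ is unattached},\\
\tilde b_{kk}&=4s_k/\tilde s_k-4\textstyle\sum_{j\text{ attached to }k}(i_j/i_k)^2&&\text{if $k\in Z$}.
\end{aligned}
\]
At most $N^2$ groups are attached to $k$, and each has $i_j\le i_k$. Also $4N^2\le4s_k/\tilde s_k\le16N^2$. So $\tilde B(t)$ is non-negative and measurable, with row sums at most $20N^2$. By construction, $\tilde s\,\tilde Bi=4si$. Hence $(\tilde s,i,\theta)$ solves \eqref{model} for the instance $(\tilde s(0),\tilde B)$. By uniqueness, the policy uses the same rates $\theta$ on this instance and pays at least $2T-\Lambda$.

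\medskip\noindent\emph{Cost of the square-root rule.}
Regard $\tilde B(\cdot)$ as a fixed function of time, and let $\tilde a=\sqrt{\tilde s(0)}$. Each attached group contributes at most $8\sqrt\delta$ to $\sum_{j,k}\tilde b_{jk}\tilde a_j\tilde a_k$ through its two off-diagonal entries. Each other group contributes at most $8$ through its diagonal entry. So along any trajectory of the second instance,
\[
C\le\big\langle\tilde a\,\tilde B(t)\tilde a\big\rangle\le8\sqrt\delta+8f(t).
\]
By Lemma \ref{upper}, $\Js_T\le32T/N+20N^2+\frac12$. This is at most $(17/N)(2T-\Lambda)$ once $T$ is large in terms of $N$. \qed

\subsection{Proof of Theorem \ref{finite}}

The first statement follows from Lemmas \ref{lower} and \ref{upper} and the monotonicity of $C$ in $s$.

Let $C_0(t)$ be the holding cost at $s(0)$ for the matrix $B(t)$, and let $w(t)$ be the corresponding vector $Y(s(0))$. By Lemma \ref{static}, $w$ is non-increasing. Every feasible policy has $s(t)\ge s(0)e^{-\eps Rt}$, and $\av{aw\,B(aw)}\le R$. Therefore $Q_{s(t)}(\sigma w)\ge C_0(t)-\eps R^2t$, and Lemma \ref{lower} gives
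\begin{equation}\label{frozen}
\int_0^TC_0\,dt\le J_T^*+\Lambda+\tfrac12\eps R^2T^2 .
\end{equation}
Since $C(s(t))\le C_0(t)$, Lemma \ref{upper} proves the second statement.

For the third, put $y=i/(\eps a)\le1$. Since $s\le a^2$, we have $y'\le aB(ay)-y-\theta y$. Group $j$ is tested only when $y_j^2=\hat s_j/s_j(0)\ge1/\lambda$. Hence
\[
\av\theta/\lambda\le\av{\theta y^2}\le C_0(t)-\tfrac12\tfrac{d}{dt}\av{y^2}.
\]
Integrating and applying \eqref{frozen} completes the proof. \qed

\end{document}
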